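\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}

\def\P{\mathop{\rm P}\nolimits}
\def\E{\mathop{\rm E}\nolimits}
\def\N{\mathop{\rm Normal}\nolimits}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\begin{flushleft}
{\huge \bf Bernoulli Hashing Maximises the Information per Bit of a Counting Sketch}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.2cm}

\noindent{\bf ABSTRACT. We ask how much can be learned about the cardinality of a data stream from $m$ bits of storage, when the cardinality is roughly known and the stored state may not depend on the order of the data. We show that the Fisher information about the log-cardinality in any mergeable sketch with $2^m$ states is at most $\kappa m$, where $\kappa=0.6476\ldots$, and that optimally tuned Bernoulli hashing is the only sketch attaining the bound. This follows from a sharp inequality between the Fisher information at one cardinality and the entropy at a smaller one. We then prove the corresponding bound on error probabilities. It gives the exact asymptotic storage requirement, $\{\Phi^{-1}(1-\delta/2)\}^2/(\kappa\epsilon^2)$ bits, of a local $(\epsilon,\delta)$-approximation by an arbitrary order-insensitive algorithm. An example shows that an order-dependent algorithm can manage with less.}

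\section{Introduction}

A probabilistic counting algorithm reads a stream once and keeps a small summary, or sketch, from which the number $c$ of distinct data types is estimated \citep{FM.85, FFGM.07}. \cite{CC.12} treat the sketch as a statistical sample and compare designs through their Fisher information. Their main subjects are maximal terms and random projections, but they also examine a cruder device, an array of $m$ bits in which every data type sets each bit with probability $p$. When $p=\lambda/c$ and $c$ is large, they find that one such bit has efficiency
\[
\phi(\lambda)=\frac{\lambda^2}{e^\lambda-1}
\]
relative to a maximal term stored with unlimited precision. The function $\phi$ is largest at the positive root $\lambda_0=1.5936\ldots$ of $\lambda=2(1-e^{-\lambda})$, where its value is
\[
\kappa=\lambda_0(2-\lambda_0)=0.6476\ldots .
\]
So if $c$ is roughly known, a single bit is worth almost two thirds of a real number.

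This article asks whether any other use of $m$ bits does better. There are many competitors. Bits can be grouped into registers, registers can be made to mask one another, sparse arrays can be compressed, and improbable states can be pooled. A simple entropy argument does not rule these out, because the ratio of Fisher information to entropy is unbounded even for one bit. We show nevertheless that Bernoulli hashing cannot be improved by any algorithm whose state is insensitive to the order of arrival of the data. The information bound is exact for every $m$ and holds at each cardinality separately.

The rest of the paper is arranged as follows. Section~\ref{sec:history} sets up the model and reviews the known lower bounds. In Section~\ref{sec:fisher} we bound Fisher information by entropy at an earlier stage of the stream, deduce the bound $\kappa m$, and identify the case of equality. A bound on information does not determine the length of confidence intervals, so in Section~\ref{sec:errors} we prove a sharp bound on error probabilities. Section~\ref{sec:storage} derives the storage requirement of order-insensitive algorithms, including those based on projections. Section~\ref{sec:compare} shows that the hypothesis on order is needed, and Section~\ref{sec:conclude} closes with open questions.

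\section{Definitions and history}\label{sec:history}

A {\em mergeable sketch} has a finite set of states $L$ and a merging operation $\vee$ that is associative, commutative and idempotent, with identity $0$. Thus $L$ is a semilattice, ordered by $x\le z$ when $x\vee z=z$. Each data type is hashed independently to a state, equal to $x\ne0$ with probability $\mu(x)$, and the sketch stores the join of the hash values seen. We put $\mu(0)=0$ and call $x$ a {\em generator} if $\mu(x)>0$. Sums weighted by $\mu$ run over the generators.

We first take the cardinality to be Poisson with mean $t$, and return to fixed cardinalities in Section~\ref{sec:storage}. Let $N^x$ be independent Poisson processes of rates $\mu(x)$, with filtration $(\F_t)$. The state of the sketch is
\[
S_t=\bigvee\{x: N^x_t>0\},
\]
a Markov chain whose transition rates are given by the operator
\[
\A f(z)=\sum_w\mu(w)\{f(z\vee w)-f(z)\}.
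\]
The law $p_t$ of $S_t$ depends only on $t\mu$, so we allow $\mu$ to have any finite total mass. We may discard states that are not joins of generators, after which $p_t(z)>0$ for all $z\in L$ and $t>0$. The Fisher information about $\log t$ and the entropy are
\[
I(t)=t^2\sum_z \frac{p_t'(z)^2}{p_t(z)},\qquad H(t)=-\sum_zp_t(z)\log p_t(z).
\]
By the Cram\'er--Rao inequality, a locally unbiased estimator of $t$ has relative variance at least $1/I(t)$.

The {\em Bernoulli sketch with load $\lambda$} has $L=\{0,1\}^m$ with coordinatewise maximum, and its generators are the unit vectors, each with $t\mu(x)=\lambda$. Its bits are independent and vanish with probability $e^{-\lambda}$. This is exactly the law of the array in \citet[Proposition~3]{CC.12} when $\lambda=-c\log(1-p)$. It has $I(t)=m\phi(\lambda)$ and $H(t)=m\psi(\lambda)$, where
\[
\psi(\lambda)=\lambda e^{-\lambda}-(1-e^{-\lambda})\log(1-e^{-\lambda}).
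\]

\subsection{Lower bounds for probabilistic counting}

Counting with an array of bits goes back to \cite{WVT.90}. \cite{EVF.06} optimise the load of a subsampled array and also arrive at $\lambda_0$. Like the calculation of \cite{CC.12}, this is an optimisation within one family of sketches.

For unrestricted algorithms, a relative error of at most $\epsilon$ with probability $1-\delta$ requires $\Omega(\epsilon^{-2}\log(1/\delta))$ bits \citep{IW.03, JW.13}. This dependence on $\epsilon$ and $\delta$ is attained \citep{KNW.10, Blasiok.20}, but the constant factor is not determined.

Sharp constants have been obtained for {\em linearizable} sketches. In these the generators can be listed so that the status of each one depends only on whether it has arrived and on the status of those earlier in the list. Information and entropy are then sums of Bernoulli terms. \cite{PW.21} introduce the class, along with the description of general mergeable sketches by closure operators. They show that over a very wide range of cardinalities a linearizable sketch needs $1.980$ bits of entropy per unit of information. \cite{JWY.26} replace entropy by $\log_2|L|$ and obtain the sharp constant $2.459$, again for linearizable sketches and wide ranges.

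The last paper is the closest to ours. It counts states by evaluating the entropy under a thinned input, a device that we also use. For linearizable sketches, the inequality $I(t)\le\kappa\log_2|L|$ follows readily from its formulae (4) and (12). Those formulae are not available for general semilattices, for which its bound on the information is exponential in the number of bits. Table~\ref{table:compare} summarises the position.

\begin{table}[!ht]
\caption{Sharp lower bounds on the number of bits per unit of Fisher information. The constants answer different questions and are not directly comparable.}\label{table:compare}
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Source & Sketches & Cardinalities & Cost & Bound\\
\hline
\cite{PW.21} & linearizable & wide range & entropy & 1.980\\
\cite{JWY.26} & linearizable & wide range & $\log_2|L|$ & 2.459\\
Theorem~\ref{thm:fisher} & all mergeable & any one value & $\log_2|L|$ & 1.544\\
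\hline
\end{tabular}
\end{center}
\end{table}

\section{Fisher information}\label{sec:fisher}

We assign to each generator a share of the entropy and a share of the information. We then show that the ratio of the two shares is no better than that of some Bernoulli bit.

\subsection{A single bit}

For $0<\theta<1$ define
\[
C(\theta)=\max_{\lambda>0}\frac{\phi(\lambda)}{\psi(\theta\lambda)}.
\]
The maximum exists because the ratio tends to zero at both ends. Let $\theta_0=(\log2)/\lambda_0\approx0.435$. A bit with load $\lambda_0$ at time $t$ is a fair coin at time $\theta_0t$.

\begin{lemma}\label{lem:scalar}
$C(\theta_0)=\kappa/\log2$, and the maximum is attained only at $\lambda_0$.
\end{lemma}
\begin{proof}
Write $q=e^{-\theta_0\lambda}$. Then
\[
\psi(\theta_0\lambda)=\log2-\sum_{j\ge1}\frac{(1-2q)^{2j}}{2j(2j-1)}\ \ge\ \{1-(1-2q)^2\}\log 2=4q(1-q)\log2,
\]
with equality at $\lambda_0$, where $q=1/2$. The function $\Lambda(\lambda)=\log\{(e^\lambda-1)/\lambda\}$ is strictly convex, being the cumulant generating function of a uniform variable. Hence
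\[
\log\frac{\phi(\lambda)}{q(1-q)}=2\theta_0\lambda-\Lambda(\lambda)-\Lambda(\theta_0\lambda)-\log\theta_0
\]
is strictly concave. Both $\phi$ and $q(1-q)$ are stationary at $\lambda_0$, which is therefore its unique maximum.
\end{proof}

\subsection{Apportioning the entropy}

For a generator $x$ and $0\le s<\sigma$, let $M^x_s=\P(x\not\le S_\sigma\mid\F_s)$, and put
\[
H_x(\sigma)=\int_0^\sigma\E\{-\log(1-M_s^x)\}\,ds .
\]

\begin{proposition}\label{prop:entropy}
For every $\sigma>0$,
\[
\sum_x\mu(x)H_x(\sigma)\le H(\sigma)\qquad\text{and}\qquad \sum_x\mu(x)\P(x\not\le S_\sigma)\le H(\sigma)/\sigma .
\]
\end{proposition}
\begin{proof}
Let $p_r^z$ be the law of $z\vee S_r$ and let $\mathcal H(r,z)$ be its entropy. For $r>0$, the support of $p_r^z$ does not depend on $r$, and it contains that of $p_r^{z\vee x}$ for each generator $x$. The backward equation $\partial_rp_r^z=\sum_x\mu(x)(p_r^{z\vee x}-p_r^z)$ gives
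\[
(\partial_r\mathcal H-\A\mathcal H)(r,z)=\sum_x\mu(x)\,\mathrm{KL}(p_r^{z\vee x}\,\|\,p_r^z)\ \ge\ -\sum_x\mu(x)\log\P(x\le z\vee S_r).
\]
Here KL is the Kullback--Leibler divergence, and the inequality holds because $p_r^{z\vee x}$ is concentrated on states above $x$. The function $s\mapsto\E\mathcal H(\sigma-s,S_s)$ runs from $H(\sigma)$ to $0$, with derivative $-\E(\partial_r\mathcal H-\A\mathcal H)(\sigma-s,S_s)$. Integrating proves the first claim.

For the second, note that $p_\sigma(z)\le\exp(-\sigma\mu\{x:x\not\le z\})$. Take logarithms and average over $z$ with weights $p_\sigma(z)$.
\end{proof}

\subsection{Apportioning the information}

Increasing the exposure to $x$ matters only when $x$ is not already below the final state. We therefore seek nonnegative adapted weights $v_s$ that integrate to one on this event and have a small mean square. This is a constrained control problem of the type solved by \cite{AJK.14} for a Brownian filtration. We borrow the form of their solution, and their penalisation argument, and prove what we need directly.

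Fix a generator $x$ and a number $\eta\ge0$, and let $b=\mu(L)$. The case $\eta=0$ is used in Theorem~\ref{thm:fisher}. Positive $\eta$ gives the bounded weights needed in Section~\ref{sec:errors}.

\begin{lemma}\label{lem:ode}
The equation $\partial_ay=\A y-y^2$ has a solution $y(a,z)$, for $a>0$ and $z\in L$, that is nonincreasing in $z$, vanishes when $x\le z$, and satisfies
\begin{equation}\label{eq:ybounds}
\frac{e^{-ba}}{a+\eta}\le y(a,z)\le\frac1{a+\eta}\qquad\text{when }x\not\le z.
\end{equation}
If $\eta>0$, it extends continuously to $a=0$, and $y(a,z)\le\eta^{-1}\P(x\not\le z\vee S_a)$.
\end{lemma}
\begin{proof}
Let $\eta>0$ and start from $y(0,z)=\eta^{-1}\mathbb I(x\not\le z)$. Consider the compact convex set of nonincreasing functions $L\to[0,1/\eta]$ that vanish above $x$. On this set $\A y\le0$. The Euler step
\[
y\ \mapsto\ y+\tau(\A y-y^2)=(y-\tau by-\tau y^2)+\tau\sum_w\mu(w)y(\cdot\vee w)
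\]
preserves the set when $\tau(b+2/\eta)\le1$, since the first bracket on the right is then an increasing function of $y$ that vanishes at zero. Letting $\tau\to0$, the solution exists for all $a$ and remains in the set.

It follows that $-by-y^2\le\partial_ay\le-y^2$. For $x\not\le z$ this reads $1\le\partial_a(1/y)\le1+b/y$, which gives \eqref{eq:ybounds}. Since $\partial_ay\le\A y$, the process $y(a-s,z\vee S_s)$ is a submartingale on $[0,a]$, which gives the last claim.

For $\eta=0$, take a subsequential limit as $\eta\downarrow0$. By \eqref{eq:ybounds}, the solutions and their derivatives are uniformly bounded on compact subsets of $(0,\infty)$, so such a limit exists and has the stated properties.
\end{proof}

Fix $T>0$, and for $0\le s<T$ define
\begin{equation}\label{eq:weights}
Y_s=y(T-s,S_s),\qquad R_s=\exp\Big(-\int_0^sY_r\,dr\Big),\qquad v_s=Y_sR_s.
\end{equation}
If $\eta>0$, use the same formulae at $s=T$ and put $v_s=v_T$ for $T<s\le T+\eta$. At all other times $v_s=0$. We write $y_x$ and $v^x$ when the generator needs to be named.

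\begin{proposition}\label{prop:weights}
The weights have the following properties.
\begin{itemize}
\item[(a)] On every path $\int_0^\infty v_s\,ds\le1$, with equality if $x\not\le S_T$.
\item[(b)] For every $\theta\in(0,1)$, $\ \E\int_0^\infty v_s^2\,ds\le C(\theta)H_x(\theta T)/T^2$.
\end{itemize}
\end{proposition}
\begin{proof}
Since $dR_s=-v_s\,ds$, we have $\int_0^Tv_s\,ds=1-R_T$. If $\eta>0$, the rest of the integral is $\eta v_T=R_T\mathbb I(x\not\le S_T)$. If $\eta=0$ and $x\not\le S_T$, then $R_T=0$ by \eqref{eq:ybounds}. This proves (a). We prove (b) in three steps. All the processes involved are bounded on compact subintervals of $[0,T)$.

{\em Step 1: a martingale.} By the differential equation, $Y_s-\int_0^sY_r^2\,dr$ is a martingale on $[0,T)$. By the product rule, so are $v_s$ and $v_sR_s+\int_0^sv_r^2\,dr$. Let $s\uparrow T$, noting that $v_TR_T=\eta v_T^2$ if $\eta>0$. We obtain $\E\int_0^\infty v_s^2\,ds\le v_0$. In terms of the mean-one martingale $f_s=v_s/v_0$, this implies
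\begin{equation}\label{eq:cost}
\E\int_0^\infty v_s^2\,ds\ \le\ v_0\ \le\ \Big(\int_0^T\E f_s^2\,ds\Big)^{-1}.
\end{equation}
Note that $f_s>0$ exactly when $x\not\le S_s$.

{\em Step 2: the function $K(s)=\E(f_s\log f_s)$ is convex on $[0,T)$.} For a generator $w$, let
\[
g^w_s=y(T-s,S_s\vee w)R_s/v_0.
\]
This is the value to which $f$ would jump if $w$ arrived at time $s$. As $y$ is nonincreasing, $0\le g^w_s\le f_s$. The operator $\A$ commutes with the map $z\mapsto z\vee w$, so $g^w$ has drift $g^w_s\{y(T-s,S_s\vee w)-Y_s\}\le0$. Thus $g^w$ is a supermartingale.

Between arrivals, $f$ has derivative $-\sum_w\mu(w)(g^w_s-f_s)$. Therefore
\[
K'(s)=\sum_w\mu(w)\E\Psi(f_s,g_s^w),\qquad \Psi(f,g)=g\log(g/f)-g+f,
\]
with $\Psi(0,0)=0$. On the cone $0\le g\le f$, the function $\Psi$ is nonnegative, continuous, jointly convex and nonincreasing in $g$. For $s<s'$, Jensen's inequality gives
\[
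\E\{\Psi(f_{s'},g^w_{s'})\mid\F_s\}\ \ge\ \Psi\big(f_s,\E(g^w_{s'}\mid\F_s)\big)\ \ge\ \Psi(f_s,g_s^w).
\]
Hence $K'$ is nondecreasing. It is continuous, and $K'\ge\mu(x)>0$ because $g^x=0$.

{\em Step 3: comparison with a bit.} Let $\sigma=\theta T$, and write the tangent to $K$ at $\sigma$ as $\lambda s-\log B$, where $\lambda,B>0$. By Jensen's inequality and convexity,
\begin{equation}\label{eq:second}
\E f_s^2\ \ge\ e^{K(s)}\ \ge\ e^{\lambda s}/B,\qquad 0\le s<T.
\end{equation}

Let $Q$ be the probability measure with density $f_\sigma$, and write $M_s=M_s^x$. For $s<\sigma$ we have $M_s=\P(f_\sigma>0\mid\F_s)=\E_Q(f_s/f_\sigma\mid\F_s)$, almost surely under $Q$. Hence $\E_Q\log M_s\ge K(s)-K(\sigma)$. For each integer $j\ge1$, Jensen's inequality now gives
\begin{equation}\label{eq:moments}
\E M_s^j=\E_Q(M_s^j/f_s)\ \ge\ e^{(j-1)K(s)-jK(\sigma)}\ \ge\ Be^{-\lambda s}e^{-j\lambda(\sigma-s)}.
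\end{equation}
The last step replaces $K$ by its tangent, which is exact at $\sigma$. Divide by $j$, sum over $j$ and integrate, to obtain
\[
H_x(\sigma)\ \ge\ -B\int_0^\sigma e^{-\lambda s}\log\big(1-e^{-\lambda(\sigma-s)}\big)\,ds=\frac{B\psi(\lambda\sigma)}{\lambda}.
\]
The integral is evaluated using $\psi'(r)+\psi(r)=-\log(1-e^{-r})$ and $\psi(0+)=0$. Together with \eqref{eq:cost} and \eqref{eq:second}, this yields
\begin{equation}\label{eq:chain}
\E\int_0^\infty v_s^2\,ds\ \le\ \frac{B\phi(\lambda T)}{\lambda T^2}\ \le\ C(\theta)\frac{B\psi(\lambda\sigma)}{\lambda T^2}\ \le\ C(\theta)\frac{H_x(\sigma)}{T^2},
\end{equation}
as required.
\end{proof}

\begin{remark}
Step 2 is an analogue, for a path-dependent density, of the convexity of relative entropy under Poisson thinning; compare \cite{Yu.09}, and the martingale method of \cite{KL.19}. It is here that the commutativity of the updates is essential.
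\end{remark}

\subsection{The information bound}

\begin{theorem}\label{thm:fisher}
For every mergeable sketch, every $t>0$ and every $\theta\in(0,1)$,
\begin{equation}\label{eq:main}
I(t)\le C(\theta)H(\theta t),
\end{equation}
and the constant $C(\theta)$ is best possible. In particular,
\begin{equation}\label{eq:bits}
I(t)\le\kappa\log_2|L|.
\end{equation}
If $|L|\ge2$, equality holds in \eqref{eq:bits} if and only if the sketch is, up to relabelling of states, a Bernoulli sketch with load $\lambda_0$ at $t$.
\end{theorem}
\begin{proof}
Rescale $\mu$ so that $t=1$. Let $\ell=p_1'/p_1$ be the score, and put $D^x=\ell(S_1\vee x)-\ell(S_1)$ and $d_s^x=\E(D^x\mid\F_s)$. The martingale $\E\{\ell(S_1)\mid\F_s\}$ starts at zero and jumps by $d^x_{s-}$ when $x$ arrives. Its final variance is therefore
\[
I(1)=\sum_x\mu(x)\E\int_0^1(d^x_s)^2\,ds.
\]
The forward equation gives a second expression,
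\[
I(1)=\sum_zp_1'(z)\ell(z)=\E\A\ell(S_1)=\sum_x\mu(x)\E D^x.
\]
Take the weights \eqref{eq:weights} with $T=1$ and $\eta=0$. Since $D^x=0$ when $x\le S_1$, Proposition~\ref{prop:weights}(a) shows that
\[
\E D^x=\E\Big(D^x\int_0^1v_s^x\,ds\Big)=\E\int_0^1d^x_sv^x_s\,ds.
\]
The Cauchy--Schwarz inequality, followed by Propositions~\ref{prop:weights}(b) and~\ref{prop:entropy}, gives
\[
I(1)\ \le\ \sum_x\mu(x)\E\int_0^1(v_s^x)^2\,ds\ \le\ C(\theta)\sum_x\mu(x)H_x(\theta)\ \le\ C(\theta)H(\theta).
\]
This is \eqref{eq:main}. A Bernoulli sketch whose load attains the maximum defining $C(\theta)$ gives equality. Taking $\theta=\theta_0$ and using Lemma~\ref{lem:scalar} and $H\le\log|L|$ proves \eqref{eq:bits}, with equality for the Bernoulli sketch of load $\lambda_0$.

Conversely, suppose that \eqref{eq:bits} is an equality. Then no states were discarded in Section~\ref{sec:history}, and for each generator $x$ there is equality throughout \eqref{eq:chain}, with $\sigma=\theta_0$. Lemma~\ref{lem:scalar} forces $\lambda=\lambda_0$. There must also be equality in \eqref{eq:second} and \eqref{eq:moments} for almost every $s$. Letting $s\to0$ in \eqref{eq:second} gives $B=1$. The cases $j=1,2,3$ of \eqref{eq:moments} give
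\[
\E\big\{M_s\big(M_s-e^{-\lambda_0(\sigma-s)}\big)^2\big\}=0.
\]
Every state has positive probability at time $s>0$, and $M_s>0$ when $x\not\le S_s$. By continuity, $\P(x\not\le z\vee S_r)=e^{-\lambda_0r}$ whenever $x\not\le z$ and $0<r<\sigma$. Differentiating at $r=0$,
\begin{equation}\label{eq:prime}
\mu\{w:x\le z\vee w\}=\lambda_0\qquad\text{whenever }x\not\le z.
\end{equation}

The case $z=0$ says that $\mu\{w:x\le w\}=\lambda_0$ for every generator $x$. Hence no generator lies strictly below another, and $\mu(x)=\lambda_0$. By \eqref{eq:prime}, if $x\not\le z$ then the only generator $w$ with $x\le z\vee w$ is $x$ itself. By induction, $x$ is not below any join of other generators. Distinct sets of generators therefore have distinct joins, and the sketch is Bernoulli.
\end{proof}

\begin{remark}
No inequality of the form \eqref{eq:main} holds with $\theta=1$, since $\phi(\lambda)/\psi(\lambda)\to\infty$ as $\lambda\to\infty$. A sketch can be informative and have little entropy at time $t$. The theorem says that it must have had a large entropy earlier in the stream.
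\end{remark}

\section{Error probabilities}\label{sec:errors}

Theorem~\ref{thm:fisher} leaves open the possibility that an estimator with a non-normal limit has shorter confidence intervals than the Bernoulli estimator. To exclude this we consider tests between neighbouring cardinalities. The least possible sum of the two error probabilities, in testing $t$ against $t'$ from the sketch, is
\[
e(t,t')=\sum_z\min\{p_t(z),p_{t'}(z)\}.
\]
Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:test}
For every $u>0$,
\[
\lim_{m\to\infty}\ \inf\ e\big(t,\,t(1+u/\sqrt m)\big)=2\Phi(-u\sqrt\kappa/2),
\]
where the infimum is over all $t>0$ and all mergeable sketches with $|L|\le2^m$.
\end{theorem}
\begin{proof}
In the Bernoulli sketch with load $\lambda_0$, the number of zeros is asymptotically normal, and the two hypotheses differ by $u\sqrt\kappa$ standard deviations. This gives the upper bound.

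For the lower bound, take any sequence of sketches with $|L|\le2^m$ and $m\to\infty$, rescaled so that $t=1$. Write $\gamma=u/\sqrt m$ and fix $0<\eta<1/4$. We use the weights \eqref{eq:weights}, which are now bounded by $1/\eta$. The value $T\in[1-2\eta,1-\eta]$ is chosen in Step 2; it depends on the sketch but not on $u$. Put
\[
W=\frac1{\sqrt m}\sum_x\int_0^1v^x_{s-}\{dN^x_s-\mu(x)\,ds\},\qquad V=\frac1m\sum_x\mu(x)\int_0^1(v_s^x)^2\,ds.
\]
By Propositions~\ref{prop:entropy} and~\ref{prop:weights}(b) with $\theta=\theta_0$,
\begin{equation}\label{eq:EV}
\E W^2=\E V\le\kappa/(1-2\eta)^2.
\end{equation}

{\em Step 1: simulating the larger cardinality.} Give each generator a faster clock. Proceeding from one arrival to the next, define
\[
\tau^x(s)=s+\gamma\int_0^s\tilde v^x_r\,dr,\qquad \tilde N^x_s=N^x_{\tau^x(s)},\qquad \tilde S_s=\bigvee\{x:\tilde N^x_s>0\},
\]
where $\tilde v^x$ is computed from the path $\tilde S$ as $v^x$ is from $S$. By Proposition~\ref{prop:weights}(a), $s\le\tau^x(s)\le s+\gamma$, so that
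\begin{equation}\label{eq:sandwich}
S_s\le\tilde S_s\le S_{s+\gamma}.
\end{equation}
If $x\not\le\tilde S_1$, then $x\not\le\tilde S_T$, so $\tau^x(1)=1+\gamma$ and $N^x_{1+\gamma}=\tilde N_1^x=0$. It follows that $\tilde S_1=S_{1+\gamma}$.

The time-changed process $\tilde N^x$ has intensity $\mu(x)(1+\gamma\tilde v^x_{s-})$ \citep[Chapter~6]{EK.86}. By the likelihood formula for counting processes with bounded predictable intensities \citep[Chapter~VI]{Bremaud.81}, the law of $\tilde N$ on $[0,1]$ has density
\[
Z=\prod_{(x,s)}(1+\gamma v^x_{s-})\ \exp\Big\{-\gamma\sum_x\mu(x)\int_0^1v_s^x\,ds\Big\}
\]
with respect to that of $N$, the product being over arrivals. Thus $p_{1+\gamma}(z)=\E\{Z\,\mathbb I(S_1=z)\}$, and
\begin{equation}\label{eq:overlap}
e(1,1+\gamma)\ge\E\min(1,Z).
\end{equation}
The variable $m^{-1}\sum_{(x,s)}(v^x_{s-})^2-V$ has mean zero and variance at most $\E V/(\eta^2m)$. Expanding the logarithm therefore gives
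\begin{equation}\label{eq:expansion}
\log Z=uW-u^2V/2+o_P(1).
\end{equation}
Moreover $\E(Z^2e^{-u^2V})=1$, because $Z^2e^{-u^2V}$ is the density corresponding to the intensities $\mu(x)(1+\gamma v^x_{s-})^2$.

{\em Step 2: $V$ is asymptotically ancillary.} Let $\tilde V$ be computed from $\tilde S$ as $V$ is from $S$. Put $\rho=m^{-1/4}$, which exceeds $\gamma$ for large $m$, and
\[
\Delta^x_s=y_x(T-s,S_s)-y_x(T-s,S_{s+\rho}),\qquad 0\le s\le T.
\]
By \eqref{eq:sandwich} and the monotonicity of $y_x$, replacing $S$ by $\tilde S$ changes $Y_s$ by at most $\Delta^x_s$. Hence $|v^x_s-\tilde v^x_s|\le\Delta^x_s+\eta^{-1}\int_0^T\Delta^x_r\,dr$ for $s\le T$, and
\[
\E|V-\tilde V|\le\frac{4\,\Gamma(T)}{\eta^2m},\qquad\text{where}\quad \Gamma(T)=\sum_x\mu(x)\E\Big(\Delta_T^x+\int_0^T\Delta^x_s\,ds\Big).
\]
Let $F(a,r)=\sum_x\mu(x)\E y_x(a,S_r)$, so that
\[
\Gamma(T)=F(0,T)-F(0,T+\rho)+\int_0^T\{F(a,T-a)-F(a,T-a+\rho)\}\,da.
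\]
By Lemma~\ref{lem:ode} and Proposition~\ref{prop:entropy},
\[
F(a,r)\le\eta^{-1}\sum_x\mu(x)\P(x\not\le S_{a+r})\le2m/\eta\qquad\text{when }a+r\ge1/2.
\]
Since $F$ is nonnegative and nonincreasing in $r$, the integral of $F(a,r)-F(a,r+\rho)$ over any interval $r_0\le r\le r_1$ is at most $\rho F(a,r_0)$. Integrating first in $T$ for each fixed $a$, we get $\int_{1-2\eta}^{1-\eta}\Gamma(T)\,dT\le4\rho m/\eta$. Choose $T$ with $\Gamma(T)\le4\rho m/\eta^2$. Then, for every fixed $u$ and all large $m$,
\begin{equation}\label{eq:ancillary}
\E|V-\tilde V|\le16\rho/\eta^4\to0.
\end{equation}

{\em Step 3: the limit.} This step is familiar from the theory of mixed normal experiments \citep{LY.00}. By \eqref{eq:EV}, any subsequence has a further subsequence along which $(W,V)$ converges in distribution, to $(W_*,V_*)$ say. Let $\chi$ be continuous with compact support. By \eqref{eq:ancillary},
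\[
\E\{Z\chi(V)\}=\E\chi(\tilde V)\to\E\chi(V_*).
\]
The variables $Z\chi(V)$ are bounded in mean square, by the end of Step 1. So \eqref{eq:expansion} gives
\[
\E\{e^{uW_*-u^2V_*/2}\chi(V_*)\}=\E\chi(V_*).
\]
The pair $(W_*,V_*)$ does not depend on $u$. Hence, almost surely, $\E(e^{uW_*}\mid V_*)=e^{u^2V_*/2}$ for all rational $u>0$, and so for all $u>0$. By uniqueness of Laplace transforms, the conditional law of $W_*$ is $\N(0,V_*)$. Consequently
\[
\E\min(1,Z)\ \to\ 2\E\Phi\big(-u\sqrt{V_*}/2\big)\ \ge\ 2\Phi\Big(-\frac{u\sqrt\kappa}{2(1-2\eta)}\Big).
\]
The inequality holds because $r\mapsto\Phi(-u\sqrt r/2)$ is convex and decreasing, while $\E V_*\le\kappa/(1-2\eta)^2$ by Fatou's lemma. Now apply \eqref{eq:overlap} and let $\eta\to0$.
\end{proof}

\section{Storage requirements}\label{sec:storage}

We now drop the Poisson model, the independence of the hash values, and the requirement that repetitions leave the state unchanged. Let the set $\mathcal I$ of data types be countably infinite. An {\em $m$-bit algorithm} draws a random seed, which is not charged to its storage. The seed determines a set of at most $2^m$ states, an initial state, an update map $U_i$ for each $i\in\mathcal I$, and an estimate $\hat c$ for each state. The algorithm is {\em order-insensitive} if, for every seed, permuting a stream does not alter the final state.

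Besides mergeable sketches, the definition covers random projections accumulated in modular arithmetic, and positive projections accumulated in saturating integer counters. \citet[Theorem~1]{CC.12} show that stable projections behave like maximal terms when the index is small. With finitely many states there is an exact counterpart, based on the standard fact that every element of a finite semigroup has an idempotent power.

\begin{proposition}\label{prop:reduction}
Fix the seed of an order-insensitive $m$-bit algorithm. For finite $A\subset\mathcal I$, let $s(A)$ be the state reached when each type in $A$ is presented $\nu=(2^m)!$ times. Then $s(A)\vee s(A')=s(A\cup A')$ is a well-defined semilattice operation on these states.
\end{proposition}
\begin{proof}
Any map $U$ of a set of at most $2^m$ points into itself satisfies $U^{2\nu}=U^\nu$. By order-insensitivity, presenting each type of $A'$ a further $\nu$ times therefore leads from $s(A)$ to $s(A\cup A')$. So $s(A\cup A')$ depends on $A$ only through $s(A)$, and likewise for $A'$. The semilattice laws are inherited from set union.
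\end{proof}

Let $m^*$ be the least $m$ for which some order-insensitive $m$-bit algorithm satisfies $\P(|\hat c-c|>\epsilon c)\le\delta$ on every stream whose cardinality $c$ lies in $[c_0,(1+\omega)c_0]$.

\begin{theorem}\label{thm:storage}
Fix $\delta\in(0,1)$ and put $\zeta=\Phi^{-1}(1-\delta/2)$. Let $\epsilon\to0$, with $\epsilon^2c_0\to\infty$ and $\omega/\epsilon\to\infty$. Then $\liminf\epsilon^2m^*\ge\zeta^2/\kappa$. If also $\omega\to0$, then
\[
m^*=\{1+o(1)\}\frac{\zeta^2}{\kappa\epsilon^2},
\]
and this is attained by Bernoulli hashing.
\end{theorem}
\begin{proof}
Suppose that $m=\lfloor\beta/\epsilon^2\rfloor$ bits suffice along a sequence $\epsilon\to0$, for some fixed $\beta>0$. Choose $n\ge c_0^2$ data types and give them independent exponential arrival times of rate $1/n$. Let $A_t$ be the set that has arrived by time $t$, and present each of its members $\nu$ times. By Proposition~\ref{prop:reduction}, conditionally on the seed, $s(A_t)$ is the state $S_t$ of a mergeable sketch with at most $2^m$ states. Its rates are $\mu(x)=n^{-1}\#\{i:s(\{i\})=x\}$ for $x\ne0$.

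Fix an integer $k\ge1$ and a number $u>2\sqrt\beta$. For real $j$ put $t_j=c_0(1+u/\sqrt m)^j$, and let $\P_j$ refer to the input $A_{t_j}$. For $j=1,\ldots,k+1$, the cardinality $|A_{t_j}|$ is binomial, with mean $t_j+O(1)$ and variance at most $t_j$. It is therefore $t_j\{1+o_P(\epsilon)\}$, and lies in $[c_0,(1+\omega)c_0]$ with probability tending to one. Since $u/(2\epsilon\sqrt m)$ has a limit greater than one, the accuracy of the algorithm implies
\[
\P_j(\hat c\le t_{j-1/2})+\P_j(\hat c>t_{j+1/2})\le\delta+o(1),\qquad j=1,\ldots,k+1.
\]
Theorem~\ref{thm:test} is uniform over sketches, so it can be averaged over the seed. This gives
\[
\P_j(\hat c>t_{j+1/2})+\P_{j+1}(\hat c\le t_{j+1/2})\ge2\Phi(-u\sqrt\kappa/2)-o(1),\qquad j=1,\ldots,k.
\]
Summing both families of inequalities, we find $(k+1)\delta\ge2k\Phi(-u\sqrt\kappa/2)$. Let $k\to\infty$ and $u\downarrow2\sqrt\beta$. Then $\delta\ge2\Phi(-\sqrt{\kappa\beta})$, that is, $\beta\ge\zeta^2/\kappa$.

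For the upper bound, use Bernoulli hashing with $1-p=q=e^{-\lambda_0/c_0}$. The number $n_0$ of zeros is binomial with parameters $m$ and $q^c$. Put $\hat c=\log(n_0/m)/\log q$, with any value if $n_0=0$. By the delta method, $\sqrt m(\hat c/c-1)$ converges in distribution to $\N(0,1/\kappa)$ along any sequence with $c/c_0\to1$. So when $\omega\to0$, every $\beta>\zeta^2/\kappa$ suffices for small $\epsilon$.
\end{proof}

For an error of $2\%$ with $95\%$ confidence, the formula gives about $14{,}830$ bits. Precise prior knowledge is not needed to come close to it. If $c$ is known only to lie in $[c_0,2c_0]$, take $q^{c_0}=1/3$. The load is then between $\log3$ and $2\log3$, where $\phi\ge(\log3)^2/2$. Bernoulli hashing thus needs about $1.657\,\zeta^2/\epsilon^2$ bits, which is within $7.4\%$ of the lower bound for all order-insensitive algorithms.

\section{Comparison with order-dependent algorithms}\label{sec:compare}

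Early in the stream a Bernoulli array is sparse, and much of its storage is idle. An algorithm that may depend on the order of arrival can use this space for a finer array, and later keep only a summary of what it saw. The following example combines this observation with the martingale estimator of \cite{Ting.14} and \cite{Cohen.15}. We make no attempt to optimise the gain.

\begin{proposition}\label{prop:order}
Let $m\to\infty$, $c_0/m\to\infty$ and $c/c_0\to1$. There is an algorithm with $m+O(\log m)$ bits, unaffected by repetitions, for which
\[
\sqrt m\,(\hat c/c-1)\overset{\mathcal D}{\to}\N\Big(0,\ \frac1\kappa-\frac1{81\lambda_0^2}\Big).
\]
Hence Theorem~\ref{thm:storage} is false without the hypothesis of order-insensitivity.
\end{proposition}
\begin{proof}
Hash each type to a uniformly chosen one of $2m$ cells with probability $\pi=\lambda_0m/c_0$, and otherwise ignore it. Store the set of occupied cells until its size reaches $\lfloor m/5\rfloor$. There are at most $2^m$ such sets, since the binary entropy of $1/10$ is less than half a bit. At that moment merge the cells in $m$ fixed pairs, record the number of occupied pairs, and continue with the array of pairs. This takes $m+O(\log m)$ bits, and a repeated type never changes the state.

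The conditional probability $P_i$ that the $i$th distinct type changes the state is $\pi$ times the vacant fraction of the current array. Let $\hat c$ be the sum of $1/P_i$ over the types that do change it. Each change fills one cell or one pair, so $\hat c$ can be recovered from the final state. Stop the process if the vacant fraction falls below $e^{-\lambda_0}/2$, an event whose probability tends to zero. Then $\hat c-c$ is a martingale in $c$, with conditional variances $1/P_i-1$ and increments of order $c_0/m=o(c/\sqrt m)$.

After $sc_0$ distinct types, the vacant fractions of cells and of pairs converge in probability to $e^{-\lambda_0s/2}$ and $e^{-\lambda_0s}$, uniformly for bounded $s$. In the limit the merger occurs when $e^{\lambda_0s/2}=10/9$. Therefore
\[
\frac m{c^2}\sum_{i=1}^c\Big(\frac1{P_i}-1\Big)\overset{P}{\to}\frac{2(10/9-1)+e^{\lambda_0}-(10/9)^2}{\lambda_0^2}=\frac1\kappa-\frac1{81\lambda_0^2}.
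\]
The result follows from the central limit theorem for martingales with uniformly negligible increments \citep[Corollary~3.1]{HH.80}.
\end{proof}

\section{Conclusion}\label{sec:conclude}

The efficiency $\kappa$ that \cite{CC.12} obtain by tuning a Bernoulli bit is the largest amount of information per bit that any mergeable sketch can hold, and no other sketch attains it. The same constant fixes the storage needed for a confidence interval of given length by any order-insensitive algorithm, whether it keeps order statistics, projections or some other summary. Both conclusions rest on \eqref{eq:main} and the weights used to prove it, which tie the information available at one cardinality to the entropy of the sketch at a smaller one.

Three questions remain open. The lower bound of Theorem~\ref{thm:storage} holds for wide ranges of cardinalities, but we have shown it to be sharp only for narrow ones, and we do not know the exact constant for a range such as $[c_0,2c_0]$. Our argument keeps $\delta$ fixed, so it does not give the constant when $\delta$ is exponentially small in $m$. Finally, Proposition~\ref{prop:order} shows that the constant for order-dependent algorithms is smaller than $1/\kappa$, but does not identify it.

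\end{document}
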